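# When Does Entropy Weighting Work? Exact Rates and Condensation in General Treatment Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ai, Linton, Motegi and Zhang estimate the effect of a general treatment with the maximum entropy weights that satisfy a set of balancing equations. Their theory requires bounded data. This paper determines what the method does without that requirement. For every design with overlap and finite moments, and every finite basis, we find the limit of the weights and the exact polynomial order of the effective sample size. This gives the exact rate exponent of the weighted least squares estimator, with a counterpart for other convex losses. The sample equations are always solvable eventually, but the population equations need not be, and then no polynomial rate is attained. This occurs with Gaussian covariates, and it can persist as the basis expands. For skewed treatments we obtain a Poisson–Dirichlet limit law, which in the lognormal case is determined by a single observation. Finally, a smooth link function avoids these failures in every design if and only if it grows at most polynomially.

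## 1 Introduction

Entropy balancing is a standard way to remove confounding. Among all weights that match chosen moments exactly, it selects those of maximal entropy (Hainmueller, 2012; Chan, Yam and Zhang, 2016; Zhao and Percival, 2017). Ai, Linton, Motegi and Zhang (2018), henceforth ALMZ, carried the method to discrete, continuous and mixed treatments and to convex losses. Their equations make functions of the treatment uncorrelated with functions of the covariates in the weighted sample. Tübbicke (2020) and Vegetabile et al. (2020) use equations of the same kind, and Huang et al. (2021) recommend balancing higher moments by default.

The root-$N$ results that we know for such weights assume either that the balanced functions are bounded or that the population equations have a well-behaved solution. This includes the related work of Kitamura and Stutzer (1997) and Wang and Zubizarreta (2020). ALMZ assume compact support and suggest that tail restrictions could take its place. They also single out the exponential form of the weights as essential. Yet their simulations balance polynomials in Gaussian variables. The gap matters especially for continuous treatments, because the balanced functions are products, whose tails are heavier than those of their factors.

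It is classical that a maximum entropy problem on an unbounded space may have no solution (Csiszár, 1984; Junk, 2000; Cover and Thomas, 2006, Section 12.3). Léonard (2010) relates this to the growth of the dual criterion. These are population statements, and they do not describe an estimator whose sample equations hold exactly. The closest statistical results concern empirical likelihood under misspecification. Schennach (2007) shows that it loses root-$N$ consistency with unbounded moment functions, and obtains root-$N$ consistency for an exponentially tilted alternative under exponential moment conditions. Ghosh and Chaudhuri (2019) describe its degenerate weights. We know of no necessary and sufficient condition for entropy weights, and of no limit law in the case where they fail.

This paper provides both. There are four main results.

1. **An exact rate for every design.** The weights always converge, though their limit may violate the balancing equations. If it does, the rate exponent is zero. Otherwise the exponent is $\min\{1/2,1-1/a\}$, where $a$ is the moment index of the limit (Theorems 3.1, 3.2 and 3.4).
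2. **Failure in ordinary designs.** With Gaussian covariates and logistic treatment noise, weights that decorrelate the treatment from any finite set of polynomials converge to one. They therefore remove no confounding from the distribution of the data. No tail of the form $\exp(-t^\theta)$ is light enough to protect an expanding power series (Proposition 4.1 and Theorem 4.2).
3. **A limit law.** For skewed treatments, a few extreme observations carry the missing balance, and their shares have a Poisson–Dirichlet limit (Theorem 4.3).
4. **A characterization of the remedy.** The links that work in every design are exactly those of polynomial growth (Theorem 5.1).

The necessity half of the first result rests on a doubling argument. If no observation has much weight, then discarding half of the sample barely moves the dual solution. Summing over successive doublings shows that this solution converges quickly, and quick convergence forces the population equations to hold.

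Section 2 fixes the framework. Section 3 gives the general theory, Section 4 treats the failure of entropy weights, and Section 5 treats the choice of link. Section 6 returns to the Monte Carlo designs of ALMZ, and Section 7 concludes. Proofs are in the Appendix.

## 2 Basic framework and notation

We observe $N$ independent copies of a treatment $T$, covariates $X$ and an outcome $Y$. Write $Z=(T,X)$, call its law the *design*, and let $\mathbb P_N$ denote the sample average. The stabilized weight $\pi_0$ is the density of $F_T\otimes F_X$ with respect to the design.

Take an effect function $m(t)^\top\beta$, where the first component of $m$ is one, and a convex loss $L$ with right derivative $L'$. The score is
$$\psi_\beta=L'\big(Y-m(T)^\top\beta\big)\,m(T).$$
Under unconfounded assignment, the causal parameter solves $\mathbb E[\pi_0\psi_{\beta_0}]=0$ (ALMZ, Section 2).

Let $u(t)$ and $v(x)$ be finite vectors of functions, each with first component one. The *basis* is $q=u\otimes v$, or any subvector that retains the constant. Let $b$ and $\hat b$ be the corresponding parts of $\mathbb Eu\otimes\mathbb Ev$ and $\mathbb P_Nu\otimes\mathbb P_Nv$. Given a *link* $\phi$, the weights solve
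$$\mathbb P_N[\hat\pi q]=\hat b,\qquad \hat\pi=\phi(\hat\lambda^\top q).\tag{2.1}$$
The choice $\phi=\exp$ gives the entropy weights of ALMZ. With $w_i=\hat\pi(Z_i)/N$, which sum to one, the estimator and the effective sample size are
$$\hat\beta\in\arg\min_\beta\sum_{i=1}^Nw_iL\big(Y_i-m(T_i)^\top\beta\big),\qquad N_{\rm eff}=\Big(\sum_{i=1}^Nw_i^2\Big)^{-1}.\tag{2.2}$$
If (2.1) does not have a unique solution, we put $\hat\lambda=0$ and $w_i=1/N$.

**Assumption 2.1.** All moments of $u(T)$ and $v(X)$ are finite. The design and $F_T\otimes F_X$ are mutually absolutely continuous. No nontrivial linear combination of the components of $q(Z)$ vanishes almost surely.

**Assumption 2.2.** The link is continuously differentiable, maps $\mathbb R$ onto $(0,\infty)$, and satisfies $0<\phi'\le\phi$.

Both assumptions are in force throughout. The first allows polynomials in Gaussian, exponential and lognormal variables, and places no bound on $\pi_0$. The second covers $e^s$ and also $\log(1+e^s)$.

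Put $\Phi(s)=\int_0^s\phi$. Then (2.1) is the first order condition for minimizing $\hat G(\lambda)=\mathbb P_N\Phi(\lambda^\top q)-\lambda^\top\hat b$. The population criterion is
$$G(\lambda)=\mathbb E\,\Phi(\lambda^\top q)-\lambda^\top b\in(-\infty,\infty].$$
For a given basis and link, we call the design *solvable* if some $\lambda$ satisfies
$$\mathbb E\big[\phi(\lambda^\top q)\|q\|\big]<\infty,\qquad \mathbb E\big[\phi(\lambda^\top q)\,q\big]=b.\tag{2.3}$$

## 3 Large sample properties

### 3.1 The weights

The weights have a limit whether or not the design is solvable.

**Theorem 3.1.** The function $G$ has a unique minimizer $\lambda^*$, and $\pi^*=\phi(\lambda^{*\top}q)$ has mean one. Any solution of (2.3) equals $\lambda^*$. Almost surely, (2.1) has a unique solution for all large $N$, and
$$\hat\lambda\to\lambda^*,\qquad \mathbb P_N|\hat\pi-\pi^*|\to0 .$$

For the exponential link, $\pi^*$ plays the role of the generalized information projection of Csiszár (1984). In an unsolvable design the sample is exactly balanced, while the weighted average of any bounded function converges to its mean under the unbalanced weight $\pi^*$. A balance table cannot reveal this.

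Define
$$a=\sup\{p\ge1:\mathbb E[\pi^{*p}]<\infty\},\qquad
r^*=\begin{cases}\min\{1/2,\;1-1/a\}&\text{if the design is solvable,}\\[2pt] 0&\text{otherwise.}\end{cases}$$

**Theorem 3.2.**

1. $\sup\{r\ge0:N_{\rm eff}^{-1/2}=O_p(N^{-r})\}=r^*$.
2. $N/N_{\rm eff}=O_p(1)$ if and only if the design is solvable and $\mathbb E[\pi^{*2}]<\infty$. In that case $N/N_{\rm eff}\to\mathbb E[\pi^{*2}]$ in probability.
3. If the design is unsolvable and $\mathbb E\exp(c\|q\|^{1/D})<\infty$ for some $c,D>0$, then
$$\limsup_{N\to\infty}\ \mathbb P\big(N_{\rm eff}<(\log N)^{4D+3}\big)>0 .$$

Any violation of (2.3), however small, thus removes every polynomial rate. Part 3 concerns a subsequence because no regularity of the tails is assumed. Section 4 gives statements along the full sequence.

### 3.2 The estimator

**Assumption 3.3.**

1. $L'$ is the sum of a Lipschitz nondecreasing function and a bounded nondecreasing function, and $L(y)\to\infty$ as $|y|\to\infty$.
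2. All moments of $m(T)$ and $L'(Y)$ are finite, and $\mathbb E[mm^\top]$ is nonsingular.
3. Given $Z=z$, the outcome has a density $f(y\mid z)$ that is positive, continuous in $y$, and bounded uniformly in $(y,z)$.

The first condition covers the squared, asymmetric squared, quantile and Huber losses. Put
$$h(z,c)=\int f(c+y\mid z)\,dL'(y)=-\frac{\partial}{\partial c}\,\mathbb E[L'(Y-c)\mid Z=z].$$
This function is positive, bounded and continuous in $c$.

A lower bound requires some noise in the score. Call $\beta$ *nondegenerate* if, for some $\delta>0$, the conditional law of $L'(Y-m^\top\beta)$ given $Z$ almost surely puts mass at most $1-\delta$ on every interval of length $\delta$. For squared and asymmetric squared loss, every $\beta$ is nondegenerate, because $f$ is bounded. For quantile loss, the condition says that $\mathbb P(Y\le m^\top\beta\mid Z)$ stays away from zero and one.

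**Theorem 3.4.** Let Assumption 3.3 hold.

1. If $r^*>0$, then $\mathbb E[\pi^*\psi_\beta]=0$ has a unique root $\beta^*$, and $\hat\beta-\beta^*=O_p(N^{-r})$ for every $r<r^*$.
2. If the design is solvable and $a>2$, then $\sqrt N(\hat\beta-\beta^*)\xrightarrow{d}\mathcal N(0,\mathbb E[SS^\top])$, where
$$S=H^{-1}\big\{\pi^*(\psi_{\beta^*}-\Xi q)+\Xi\tilde q\big\},\qquad H=\mathbb E\big[\pi^*h(Z,m^\top\beta^*)mm^\top\big].$$
Here $\Xi=\mathbb E[\dot\pi\psi_{\beta^*}q^\top]\,\mathbb E[\dot\pi qq^\top]^{-1}$ with $\dot\pi=\phi'(\lambda^{*\top}q)$, and $\tilde q$ is the part of $u\otimes\mathbb Ev+\mathbb Eu\otimes v-\mathbb Eu\otimes\mathbb Ev$ that corresponds to $q$.
3. If $r>r^*$ and $\beta$ is nondegenerate, then $\hat\beta-\beta$ is not $O_p(N^{-r})$.

For least squares, $r^*$ is therefore the exact rate exponent. In an unsolvable design, the estimator does not converge at a polynomial rate to any limit.

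When $r^*>0$, we have $\beta^*=\beta_0$ if $\pi^*=\pi_0$, and also if $\mathbb E[\psi_{\beta_0}\mid Z]$ is linear in $q$. If both hold, then $\Xi q=\mathbb E[\psi_{\beta_0}\mid Z]$, and $S$ is the efficient influence function in Theorem 3.1 of ALMZ. Part 2 does not require $G$ to be finite near $\lambda^*$, a condition that fails in their Gaussian simulation design.

## 4 Condensation of entropy weights

In this section $\phi=\exp$.

### 4.1 Balancing covariate moments

**Proposition 4.1.** Let $u=(1,t)^\top$, $q=u\otimes v$, and $T=\mu(X)+\xi$ with $\xi$ independent of $X$.

1. Suppose that $\mathbb Ee^{c_0\xi}=\mathbb Ee^{-c_0\xi}=\infty$ for some $c_0>0$, and that every nonconstant linear combination of $v(X)$ is unbounded. Then $\pi^*\equiv1$, and the design is solvable only if $\operatorname{Cov}(T,v(X))=0$.
2. Suppose that $X$ and $\xi$ are nondegenerate Gaussian, $\mu$ is Lipschitz, and $v$ consists of the monomials of degree at most two. Then $\pi^*$ is unchanged when all the functions $tx_jx_l$ are deleted from the basis.

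Part 1 covers logistic or Laplace noise, Gaussian covariates and any polynomial $v$. Whenever there is an imbalance to remove, the estimator has no polynomial rate, and the weighted and unweighted samples merge in total variation.

Part 2 says that, with Gaussian noise, the equations for second moments are either asymptotically redundant or destroy the rate. For example, let $X$ be standard normal and $\mu(x)=|x_1|$. Then $\operatorname{Cov}(T,X)=0$, so $\pi^*\equiv1$, while $\operatorname{Cov}(T,X_1^2)>0$.

### 4.2 An expanding power series

Lighter tails, bounded stabilized weights and a growing basis do not prevent the failure. Fix any $\theta>0$ and consider a binary covariate with
$$f_T(t)\propto\exp(-t^\theta)\quad(t\ge0),\qquad \mathbb P(X=1\mid T=t)=\frac{t+1}{2t+3}.\tag{4.1}$$
Here $\pi_0$ is analytic in $t$ and lies between $2/3$ and $3/2$. Use the basis $(1,t,\dots,t^k)^\top\otimes(1,x)^\top$.

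**Theorem 4.2.** Under (4.1) the following hold.

1. Let $k_N=o(\log N/\log\log N)$ and $c>0$. With probability tending to one, simultaneously for all integers $\theta<k\le k_N$, every solution of (2.1) has $\max_iw_i>N^{-c}$.
2. The largest degree $k$ at which any nonnegative weights satisfy the balancing equations is $O_p(\log^2N)$.

The theory of ALMZ asks for a number of terms that grows like a power of $N$. By part 2, the power series weights then do not exist. By part 1, slowly growing degrees give $N_{\rm eff}=N^{o_p(1)}$, even when the degree is chosen from the data.

The proof uses a feature of stabilized weights. The two covariate groups must be tilted in opposite directions, so at every degree one of them needs a positive leading coefficient in the exponent.

### 4.3 The limit distribution

Let $X\in\{0,1\}$, $T\ge0$, $\sigma_{TX}=\operatorname{Cov}(T,X)>0$, and $q=(1,t)^\top\otimes(1,x)^\top$. Given $X=0$, write $T=\tau(V)$, with $V$ standard exponential and $\tau$ nondecreasing. Suppose that $\tau$ is eventually continuously differentiable and that
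$$\frac{s\,\tau'(s)}{\tau(s)}\to\frac1\theta\in(1,\infty]\qquad(s\to\infty).\tag{4.2}$$
A Weibull law with shape $\theta<1$ satisfies (4.2). A lognormal law satisfies it with $\theta=0$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process, and put
$$P_k=\Gamma_k^{-1/\theta}\Big/\sum_{j\ge1}\Gamma_j^{-1/\theta},$$
with $(P_k)=(1,0,0,\dots)$ when $\theta=0$. This is the Poisson–Dirichlet law with parameters $(\theta,0)$ (Pitman and Yor, 1997). Let $M$ be the largest treatment among the units with $X=0$, and let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the weights of those units.

**Theorem 4.3.** In the sense of finite-dimensional distributions,
$$(Mw_{(k)})_{k\ge1}\xrightarrow{d}\sigma_{TX}(P_k)_{k\ge1},\qquad \frac{M^2}{N_{\rm eff}}\xrightarrow{d}\sigma_{TX}^2\sum_kP_k^2 .$$
Suppose also that $Y=\beta_1+\beta_2T+\gamma X+\varepsilon$, where $\varepsilon$ is independent of $Z$, with mean zero and finite variance. Then the slope of the weighted least squares regression of $Y$ on $(1,T)$ satisfies
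$$M(\hat\beta_2-\beta_2)\xrightarrow{d}\sum_{k\ge1}P_k\varepsilon_k,$$
where the $\varepsilon_k$ are independent copies of $\varepsilon$, independent of $(P_k)$.

For a Weibull treatment the rate is $(\log N)^{-1/\theta}$. For a lognormal treatment the limit is the error of one observation. The limit law of the slope does not depend on the strength of the confounding. Exchanging $T$ and $X$, the statement about the weights also describes entropy balancing of a binary treatment on one skewed covariate.

Poisson–Dirichlet weights are familiar from the random energy model (Derrida, 1981; Ruelle, 1987), which suggested this theorem. Here the balancing equation selects the temperature.

## 5 The choice of link

Calibration with other links goes back to Deville and Särndal (1992), and Ai, Huang and Zhang (2026) use minimum variance weights for continuous treatments. The next result identifies which links are safe.

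**Theorem 5.1.** For a link satisfying Assumption 2.2, the following are equivalent.

1. $\phi(s)=O(s^p)$ as $s\to\infty$, for some finite $p$.
2. Every design and basis satisfying Assumption 2.1 is solvable with $a=\infty$.
3. With the basis $(1,t)^\top\otimes(1,x)^\top$, we have $r^*>0$ in every design that satisfies Assumption 2.1 and $1/2\le\pi_0\le2$.

Replacing $e^s$ by $\log(1+e^s)$ keeps the weights positive, the balance exact and the dual problem smooth and convex. By Theorem 3.4, it gives a root-$N$ asymptotically normal estimator of $\beta^*$ in every design considered here.

## 6 The Monte Carlo designs revisited

The theory can be evaluated analytically in the designs of Section 8 of ALMZ. In their DGP-1, $Z$ is Gaussian. Their larger basis contains all quadratic polynomials, so the entropy link gives $\pi^*=\pi_0$.

Let $R$ be the multiple correlation of $T$ with $X$. In coordinates where $F_T\otimes F_X$ is standard normal, the covariance matrix of $Z$ has smallest eigenvalue $1-R$. Hence $\mathbb E\pi_0^p<\infty$ if and only if $p-(p-1)/(1-R)>0$. This gives
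$$a=1/R,\qquad r^*=\min\{1/2,\;1-R\}.$$

Their covariate correlations $0$, $0.2$ and $0.4$ give $R^2\approx0.188$, $0.238$ and $0.283$. The conditional score is linear in $q$. In the first two cases, Theorem 3.4 therefore shows that their estimator attains their efficiency bound, although their support and weight assumptions fail. In the third case the exponent is about $0.468$, so the estimator is not root-$N$ consistent.

The conditional score is also linear in $q$ in their DGP-2. With the link $\log(1+e^s)$, the estimator is root-$N$ asymptotically normal around $\beta_0$ in both DGPs and at all three correlations.

## 7 Conclusions

Exact balance in the sample does not imply that entropy weights have balanced the distribution. With a fixed basis, their performance is determined by whether the population equations are solvable and by the moments of the solution. When there is no solution, the effective sample size does not grow polynomially. A link of polynomial growth rules this out.

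Some questions remain open. The general rate formula is for a fixed basis, where $\beta^*$ can differ from $\beta_0$ under any link. Theorem 4.2 leaves out degrees between $\log N/\log\log N$ and $\log^2N$. For quantile and Huber losses, the lower bound is proved only at nondegenerate points.

## A Appendix

### A.1 Preliminaries

Constants $C$ may change between occurrences, and "w.p.a.1" means with probability approaching one. If a variable has all moments, its sample maximum is $o_p(N^\eta)$ for every $\eta>0$. Assumption 2.2 gives
$$|\log\phi(s)-\log\phi(s')|\le|s-s'|,\qquad \phi(s)\le\phi(0)+\Phi(s)_+ .\tag{A.1}$$
We use four known results.

**(T1)** (von Bahr and Esseen, 1965.) For independent centred variables $\xi_i$ and $1\le p\le2$, we have $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$.

**(T2)** (Kolmogorov–Rogozin inequality; Petrov, 1995, Chapter 2.) Let $Q(\xi;y)$ be the largest probability that $\xi$ lies in a closed interval of length $y$. For independent $\xi_i$ and $0<y_i\le y$, with an absolute constant $C$,
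$$Q\Big(\sum\xi_i;y\Big)\le Cy\Big\{\sum y_i^2\big(1-Q(\xi_i;y_i)\big)\Big\}^{-1/2}.$$

**(T3)** (Hjort and Pollard, 1993, Basic Corollary.) Let $A_N$ be random convex functions with $A_N(s)=\frac12s^\top Hs-W_N^\top s+o_p(1)$ for each $s$, where $H$ is positive definite and $W_N=O_p(1)$. Then $\arg\min A_N=H^{-1}W_N+o_p(1)$.

**(T4)** (Vapnik–Chervonenkis relative deviation bound; Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1.) For a fixed class of sets $A$ of finite VC dimension, w.p.a.1, simultaneously for all $A$ and all $\eta\in(0,1]$,
$$|\mathbb P_N(A)-\mathbb P(A)|\le\eta\,\mathbb P_N(A)+\frac{C\log N}{\eta N}.$$

### A.2 Proof of Theorem 3.1

*The population problem.* Since $\Phi(s)\ge\phi(0)s$, Fatou's lemma shows that $G$ is lower semicontinuous. It is strictly convex where finite, and $G(0)=0$.

As $s\uparrow\infty$, the ratio $\Phi(sy)/s$ increases to $\infty$ if $y>0$, and to $0$ if $y\le0$. Fix $\lambda\ne0$. If $\mathbb P(\lambda^\top q>0)>0$, then $G(s\lambda)/s\to\infty$. Otherwise $G(s\lambda)/s\to-\lambda^\top b=-\mathbb E[\pi_0\lambda^\top q]>0$. The closed convex set $\{G\le0\}$ thus contains no ray from the origin, so it is compact. Hence $\lambda^*$ exists and is unique.

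By (A.1), $\pi^*$ is integrable, and $G$ is finite and differentiable along the constant coordinate through $\lambda^*$. This gives $\mathbb E\pi^*=1$. If $\lambda$ satisfies (2.3), then $G(\lambda)<\infty$, because $\Phi(s)\le s\phi(s)$. The tangent inequality for $\Phi$ then shows that $\lambda$ minimizes $G$.

*Consistency.* For integers $j\ge\phi(0)$, define $G_j$ and $\hat G_j$ by replacing $\phi$ with $\min(\phi,j)$. The functions $G_j$ are continuous and increase to $G$, and $\hat G_j\le\hat G$.

Let $\mathcal S$ be any sphere centred at $\lambda^*$. By compactness, $\min_{\mathcal S}G_j>G(\lambda^*)$ for some $j$. The integrand of $G_j$ is $j\|q\|$-Lipschitz in $\lambda$, so $\hat G_j\to G_j$ uniformly on $\mathcal S$, almost surely. Also $\hat G(\lambda^*)\to G(\lambda^*)$. Eventually $\min_{\mathcal S}\hat G>\hat G(\lambda^*)$, so $\hat G$ has a minimizer, and all its minimizers lie inside $\mathcal S$.

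*Curvature.* Choose $C$ so that $\mathbb E[qq^\top1\{\|q\|\le C\}]$ is positive definite. The function $\phi'$ is bounded below on compact sets. Hence, for some $\kappa>0$, eventually $\nabla^2\hat G\succeq\kappa I$ on the unit ball around $\lambda^*$. This gives uniqueness, and also
$$\|\hat\lambda-\lambda\|\le\kappa^{-1}\|\nabla\hat G(\lambda)\|\quad\text{whenever }\|\lambda-\lambda^*\|\le1.\tag{A.2}$$

*The weights.* For each $\eta>0$, (A.1) gives eventually
$$\mathbb P_N(\pi^*-\hat\pi)_+\le\mathbb P_N\big[\pi^*\min(1,\eta\|q\|)\big].$$
Let $N\to\infty$ and then $\eta\to0$. Since $\mathbb P_N(\pi^*-\hat\pi)\to0$, the last claim follows. ∎

### A.3 Proof of Theorem 3.2

**Lemma A.1.** Suppose that $\max_{i\le N}\|q_i\|\le M_N$ and $N_{\rm eff}^{-1/2}\le s_N$ w.p.a.1, for constants $M_N$ and $s_N$. Put $\sigma_N=\sum_{j\ge1}M_{2^jN}s_{2^jN}$. If $M_N\sigma_N\to0$, then the design is solvable and
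$$\max_{i\le N}|(\hat\lambda-\lambda^*)^\top q_i|=o_p(1),\qquad\text{hence}\qquad\max_{i\le N}|\hat\pi_i/\pi_i^*-1|=o_p(1).\tag{A.3}$$

*Proof.* For large $N$, necessarily $M_N\ge1$ and $s_N\ge N^{-1/2}$.

*Step 1: halving the sample.* Take a sample of size $2N$, with solution $\hat\lambda_{2N}$ and weights $w_i$. Use the subscripts $A$ and $B$ for quantities computed from its two halves. By (2.1),
$$\nabla\hat G_A(\hat\lambda_{2N})=\sum_{i=1}^N\big(w_iq_i-w_{N+i}q_{N+i}\big)+(\hat b_{2N}-\hat b_A).$$
The last term is $O_p(N^{-1/2})$.

Let $\mathcal E$ be the event that the full sample has a unique solution and satisfies the two assumed bounds. Exchanging observations $i$ and $N+i$ preserves the sampling law, $\mathcal E$ and $\hat\lambda_{2N}$, and reverses the sign of the $i$th summand only. The summands are therefore orthogonal on $\mathcal E$, and the second moment of their sum on $\mathcal E$ is at most $2M_{2N}^2s_{2N}^2$.

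Fix $\eta\in(0,1/5)$. By (A.2) and Theorem 3.1, there is a constant $C_\eta$ such that, with $\delta_N=C_\eta M_{2N}s_{2N}$ and for all large $N$,
$$\mathbb P(\|\hat\lambda_A-\hat\lambda_{2N}\|>\delta_N)\le\eta.\tag{A.4}$$
The same holds for $B$.

*Step 2: summing over doublings.* The estimates $\hat\lambda_A$ and $\hat\lambda_B$ are independent copies of $\hat\lambda_N$. They lie within $2\delta_N$ of each other with probability at least $1-2\eta$. By Fubini's theorem there is a nonrandom $\lambda_N$ with
$$\mathbb P(\|\hat\lambda_N-\lambda_N\|>2\delta_N)\le2\eta.\tag{A.5}$$
The exceptional probabilities in (A.4), and in (A.5) at $N$ and $2N$, sum to less than one. Hence
$$\|\lambda_N-\lambda_{2N}\|\le3\delta_N+2\delta_{2N}.$$
Theorem 3.1 and (A.5) give $\lambda_{2^jN}\to\lambda^*$ as $j\to\infty$. Summing, $\|\lambda_N-\lambda^*\|\le5C_\eta\sigma_N$. As $\eta$ is arbitrary, $\hat\lambda_N-\lambda^*=O_p(\sigma_N)$. With (A.1), this proves (A.3).

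*Step 3: the population equations.* Put $W=\pi^*\|q\|$ and $y_N=2Ns_NM_N$, which tends to infinity. Since $\hat\pi_i\le Ns_N$ w.p.a.1, (A.3) gives $\max_iW_i\le y_N$ w.p.a.1. Therefore $N\,\mathbb P(W>y_N)\to0$. For large $j_0$,
$$\mathbb EW\le y_{2^{j_0}}+\sum_{j\ge j_0}y_{2^{j+1}}\mathbb P(W>y_{2^j})\le y_{2^{j_0}}+4\sigma_{2^{j_0}}<\infty .$$
By (A.3), $\|\hat b-\mathbb P_N[\pi^*q]\|\le o_p(1)\,\mathbb P_NW=o_p(1)$. Thus $\mathbb E[\pi^*q]=b$. ∎

*Part 1.* Suppose that $N_{\rm eff}^{-1/2}=O_p(N^{-r})$ with $r>0$. Then $r\le1/2$. For $0<r'<r$, apply the lemma with $s_N=N^{-r'}$ and $M_N=N^{r'/3}$. The design is solvable, and $\max_i\pi_i^*\le2N^{1-r'}$ w.p.a.1. Hence $\mathbb P(\pi^*>y)=O(y^{-1/(1-r')})$, so $a\ge1/(1-r')$. Letting $r'\uparrow r$ gives $r\le r^*$.

Conversely, let the design be solvable, and let $1<p\le2$ with $p<a$. Hölder's inequality gives $\mathbb E\|\pi^*q\|^p<\infty$. By (T1), $\nabla\hat G(\lambda^*)=O_p(N^{1/p-1})$. Then (A.2) gives
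$$\hat\lambda-\lambda^*=O_p(N^{1/p-1}).\tag{A.6}$$
So (A.3) holds, and $N_{\rm eff}^{-1/2}\le(\sum w_i^p)^{1/p}=O_p(N^{1/p-1})$. This attains every exponent below $r^*$.

*Part 2.* By the two preceding arguments, either side of the equivalence implies solvability and (A.3). Then $N/N_{\rm eff}=(1+o_p(1))\mathbb P_N\pi^{*2}$. The law of large numbers, with a possibly infinite limit, complet's the proof.

*Part 3.* If the conclusion failed, the lemma would apply with $M_N=(2c^{-1}\log N)^D$ and $s_N=(\log N)^{-2D-3/2}$, since then $M_N\sigma_N=O((\log N)^{-1/2})$. The design would be solvable. ∎

### A.4 Proof of Theorem 3.4

*Parts 1 and 2.* Since $a>1$, the product of $\pi^*$ with any variable having all moments is integrable. The function $\beta\mapsto\mathbb E[\pi^*\{L(Y-m^\top\beta)-L(Y)\}]$ is thus finite, with gradient $-\mathbb E[\pi^*\psi_\beta]$ and positive definite Hessian $\mathbb E[\pi^*h(Z,m^\top\beta)mm^\top]$. Its slope along every ray is eventually positive, because $L'(-\infty)<0<L'(\infty)$. So $\beta^*$ exists and is unique.

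Fix $1<p\le2$ with $p<a$. Write $\epsilon=N^{1/p-1}$, $\zeta=Y-m^\top\beta^*$ and $\psi=\psi_{\beta^*}$. For $F=\psi$ or $F=q$,
$$\mathbb P_N[(\hat\pi-\pi^*)F]=\big\{\mathbb E[\dot\pi Fq^\top]+o_p(1)\big\}(\hat\lambda-\lambda^*).\tag{A.7}$$
This follows from the mean value theorem, (A.3) and dominated convergence. Indeed, $\sup_{|y|\le\eta}|\phi'(\lambda^{*\top}q+y)-\dot\pi|$ is at most $4\pi^*$ for $\eta\le1$, and tends to zero with $\eta$. Now (T1), (A.6) and (A.7) give $\mathbb P_N[\hat\pi\psi]=O_p(\epsilon)$.

For fixed $s$, write the rescaled criterion as
$$\epsilon^{-2}\mathbb P_N\big[\hat\pi\{L(\zeta-\epsilon m^\top s)-L(\zeta)\}\big]=-\epsilon^{-1}s^\top\mathbb P_N[\hat\pi\psi]+\mathbb P_N[\hat\pi U_N],$$
where
$$U_N=\epsilon^{-2}\int_0^{\epsilon m^\top s}\{L'(\zeta)-L'(\zeta-y)\}\,dy\ge0 .$$
By (A.3), $\mathbb P_N[\hat\pi U_N]=(1+o_p(1))\mathbb P_N[\pi^*U_N]$. Since $h$ is bounded and continuous, $\mathbb E[\pi^*U_N]\to\frac12s^\top Hs$.

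Assumption 3.3 gives $\mathbb E[|L'(\zeta)-L'(\zeta-y)|^p\mid Z]\le C(|y|^p+|y|)$. Thus $\mathbb E(\pi^*U_N)^p\le C\epsilon^{1-p}$. By (T1), the $p$th absolute central moment of $\mathbb P_N[\pi^*U_N]$ is at most $C(N\epsilon)^{1-p}\to0$. Now (T3) yields
$$\hat\beta-\beta^*=H^{-1}\mathbb P_N[\hat\pi\psi]+o_p(\epsilon),$$
which proves part 1.

If $a>2$, take $p=2$. The two cases of (A.7), together with (2.1), give
$$\mathbb P_N[\hat\pi\psi]=\mathbb P_N[\pi^*\psi]+\Xi\big(\hat b-\mathbb P_N[\pi^*q]\big)+o_p(N^{-1/2}).$$
Also $\hat b=\mathbb P_N\tilde q+O_p(N^{-1})$. The variable $S$ has mean zero and finite variance, so part 2 follows.

*Part 3.* Suppose that $\hat\beta-\beta=O_p(N^{-r})$ with $\beta$ nondegenerate. Fix $r'\in(r^*,r)$, and put $c_N=N^{-r'}$ and $\zeta_i=Y_i-m_i^\top\beta$. Then $\max_i|m_i^\top(\hat\beta-\beta)|<c_N$ w.p.a.1. On this event, optimality of the intercept and monotonicity of $L'$ give
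$$\sum w_iL'(\zeta_i-c_N)\le0\le\sum w_iL'(\zeta_i+c_N).$$
The sum $W_N=\sum w_iL'(\zeta_i)$ also lies between these two bounds. Their difference has conditional mean at most $Cc_N$ given $Z_1,\dots,Z_N$. Hence $W_N=O_p(c_N)$.

Condition on the $Z_i$, and take $\delta\le1/2$ in the definition of nondegeneracy. Fix $y>0$. If $\delta w_i\ge y$ for some $i$, that summand alone gives $Q(W_N;y)\le1-\delta$. Otherwise (T2), with $y_i=\delta w_i$, gives $Q(W_N;y)\le C\delta^{-3/2}yN_{\rm eff}^{1/2}$. In both cases $Q(W_N;y)\le1-\delta$ once $N_{\rm eff}^{-1/2}\ge C_\delta y$. Therefore
$$\delta\,\mathbb P\big(N_{\rm eff}^{-1/2}\ge C_\delta y\big)\le\mathbb P(|W_N|>y/2).$$
It follows that $N_{\rm eff}^{-1/2}=O_p(N^{-r'})$, contrary to Theorem 3.2. ∎

### A.5 Proof of Proposition 4.1

Write $\lambda^\top q=A(X)+TB(X)$, with $A$ and $B$ in the span of $v$.

In part 1, $\mathbb E[e^{\lambda^\top q}\mid X]=\infty$ wherever $|B(X)|\ge c_0$. So $G(\lambda)$ is finite only if $B$ is constant. In that case $\lambda^\top b=\mathbb E[\lambda^\top q]$, and
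$$G(\lambda)=\mathbb E\big[e^{\lambda^\top q}-1-\lambda^\top q\big]\ge0=G(0).$$
Thus $\lambda^*=0$, and solvability requires $\mathbb Eq=b$.

In part 2 we may centre $\xi$. Then
$$\mathbb E[e^{\lambda^\top q}\mid X]=\exp\big\{A+\mu B+\tfrac12\operatorname{Var}(\xi)B^2\big\}.$$
If $B$ has degree two, the exponent grows like $\|x\|^4$ on an open cone, and $G(\lambda)=\infty$. So $G$ has the same minimizer as its restriction to the reduced basis. ∎

### A.6 Proof of Theorem 4.2

For part 1 we use a quantitative sample version of the sign change argument for Chebyshev systems (Karlin and Studden, 1966). We may take $c<1$. Constants may depend on $c$ and $\theta$, and all bounds are uniform in $\theta<k\le k_N$.

*Step 1: divided differences.* Take $x=1$ if $k$ is even and $x=0$ if $k$ is odd. By (4.1),
$$\ell(t):=\log\pi_0(t,x)=\text{const}+(-1)^k\int_I\frac{ds}{t+s},$$
where $I=[1,3/2]$ or $I=[3/2,2]$, respectively. In group $x$ the fitted weight is $e^{\hat\ell(t)}$, for a polynomial $\hat\ell$ of degree at most $k$. Put $d=\hat\ell-\ell$. Its divided difference at any $k+2$ distinct nonnegative points is
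$$d[y_0,\dots,y_{k+1}]=\int_I\frac{ds}{\prod_{j=0}^{k+1}(y_j+s)}>0.\tag{A.8}$$
So $d$ has at most $k+1$ zeros. If it has zeros $t_0<\dots<t_k$, then
$$d(t)=\int_I\ \prod_{j=0}^k\frac{t-t_j}{t_j+s}\ \frac{ds}{t+s}.\tag{A.9}$$

*Step 2: from sums to integrals.* In this proof, let $M$ be the largest treatment in group $x$. Then $M^\theta/\log N\to1$ in probability. Moreover, w.p.a.1, every treatment is at most $(2\log N)^{1/\theta}$, and at most $\log N$ treatments exceed $M$. The last statement holds because each unit belongs to group $x$ with conditional probability at least $1/3$.

Suppose, for a contradiction, that $\max_i\hat\pi_i\le B:=N^{1-c}$. Let $\Pi$ be any monic polynomial of degree at most $k$ whose roots all lie in $[0,M]$. On the range of the sample, $|\Pi|\le(2\log N)^{k/\theta}=N^{o(1)}$. The balancing equations give
$$\mathbb P_N\big[1\{X=x,\,T\le M\}\min(e^{\hat\ell},B)\,\Pi\big]=\mathbb P_N(X=x)\;\mathbb P_N\Pi .$$

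Let $F$ be the positive or negative part of the integrand on the left. It has $O(k)$ monotone pieces in $t$, with breakpoints among the zeros of $\hat\ell-\log B$, $\Pi$, $\Pi'$ and $\hat\ell'\Pi+\Pi'$. Each superlevel set of $F$ is therefore a union of $O(k)$ intervals. Apply (T4) to intervals within each group, with $\eta=N^{-c/2}$, and integrate over the levels. Since $\mathbb P_NF\le N^{o(1)}$ and $\|F\|_\infty\le N^{1-c+o(1)}$,
$$|\mathbb P_NF-\mathbb EF|\le\eta\,\mathbb P_NF+\frac{Ck\|F\|_\infty\log N}{\eta N}\le N^{-c/2+o(1)} .$$
Here $\mathbb E$ integrates over $Z$ with the function held fixed.

The same argument applies to $\Pi1\{T\le M\}$ on the right. The observations above $M$ contribute at most $N^{-1+o(1)}$, and $\mathbb P_N(X=x)-\mathbb P(X=x)=O_p(N^{-1/2})$. Since $e^{\ell(t)}\mathbb P(X=x\mid T=t)=\mathbb P(X=x)$, we obtain, w.p.a.1 and for all such $\Pi$,
$$\Big|\int_0^M\Pi\,\Delta\,f_T\,dt\Big|\le N^{-c/3},\qquad \Delta:=\min(e^d,Be^{-\ell})-1.\tag{A.10}$$
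For large $N$, $\Delta$ has the sign of $d$, and $|\Delta|\ge\frac12\min(|d|,1)$.

*Step 3: a lower bound on $[0,1]$.* Let $j\ge1$. A closed set $\mathcal S\subset[0,1]$ of measure at least $1/3$ contains points $y_0,\dots,y_j$ with $|y_i-y_l|\ge|i-l|/(3j)$. For any function $g$,
$$|g[y_0,\dots,y_j]|\le\sup_{\mathcal S}|g|\sum_{i=0}^j\frac{(3j)^j}{i!\,(j-i)!}\le(6e)^j\sup_{\mathcal S}|g| .$$
The highest divided difference of $\Pi$ equals one. By (A.8), the divided differences of $d$ of order $k+1$ on $[0,1]$ are at least $\frac12\,3^{-k-2}$. For large $C$, each of the sets $\{|\Pi|\le e^{-Ck}\}$ and $\{|d|\le e^{-Ck}\}$ thus has measure less than $1/3$ in $[0,1]$. Enlarging $C$,
$$\int_0^1|\Pi\Delta|f_T\,dt\ge e^{-Ck}=N^{-o(1)}.\tag{A.11}$$

*Step 4: locating the zeros.* Suppose that $d$ has at most $k$ sign changes in $(0,M)$, and take these as the roots of $\Pi$. Then $\Pi\Delta$ has constant sign, and (A.10) contradicts (A.11). So $d$ has $k+1$ sign changes $t_0<\dots<t_k<M$.

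By (A.9), $d(t)/t^k$ is nonnegative and increasing for $t\ge t_k$. Hence so is $d(t)/t^\theta$. As $M$ is a sample point,
$$d(M)\le(1-c)\log N+1\le(1-c/2)M^\theta.\tag{A.12}$$
Therefore $0\le d(t)\le(1-c/2)t^\theta$ on $[t_k,M]$.

Now take $\Pi(t)=\prod_{j<k}(t-t_j)$, so that $\Pi\Delta$ has constant sign on $[0,t_k]$. If $t_k>1$, then (A.10) and (A.11) give
$$\tfrac12e^{-Ck}\le\int_{t_k}^M|\Pi\Delta|f_T\,dt\le C\int_{t_k}^\infty t^ke^{-ct^\theta/2}dt\le\exp\big\{Ck\log(k+1)-ct_k^\theta/4\big\}.$$
So $t_k^\theta\le Ck\log(k+1)$, and this also holds if $t_k\le1$. In particular, $t_k=o(M)$.

*Step 5: the contradiction.* Put $\Lambda=M^\theta$, so that $\Lambda\sim\log N$. By (A.9),
$$d(M)\ge\frac1{2(M+2)}\Big(\frac{M-t_k}{t_k+2}\Big)^{k+1}\ge\frac1{4M}\Big(\frac{\Lambda}{Ck\log(k+1)}\Big)^{(k+1)/\theta}.$$
Together with (A.12), this requires
$$\Big(\frac{\Lambda}{Ck\log(k+1)}\Big)^{k+1}\le4^\theta\Lambda^{\theta+1}.$$
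For large $N$ this fails in each of three ranges.

- If $\theta<k\le3\theta+3$, the left side has order $\Lambda^{k+1}$.
- If $3\theta+3<k\le\sqrt\Lambda$, it is at least $\Lambda^{(k+1)/3}$.
- If $\sqrt\Lambda<k\le k_N$, it is at least $2^{\sqrt\Lambda}$.

This proves part 1.

*Part 2.* Let $T_{[1]}>T_{[2]}$ be the two largest treatments in the whole sample. Both groups are nonempty w.p.a.1. Balancing $1$ and $t^k$ in the group that does not contain $T_{[1]}$ requires
$$T_{[2]}^k\ge\mathbb P_NT^k\ge T_{[1]}^k/N.$$
Thus $k\le\log N/\log(T_{[1]}/T_{[2]})$.

The cumulative hazard of $T$ is asymptotic to $t^\theta$, and its derivative is asymptotic to $\theta t^{\theta-1}$. The top spacing of a standard exponential sample is standard exponential. Hence $\theta\log N\cdot\log(T_{[1]}/T_{[2]})$ converges in law to a standard exponential variable, and the claim follows. ∎

### A.7 Proof of Theorem 4.3

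*Step 1: separating the groups.* In group $x$, write $\hat\pi_i=\exp(\hat d_x+\hat c_xT_i)$. The weighted mean of $T$ in each group equals the overall mean $\bar T$. It is increasing in $\hat c_x$, so $\hat c_0>0>\hat c_1$ eventually. By Theorem 3.1, the values $\hat\pi_i$ in group 1 are then bounded.

The criterion $G$ separates across groups. By (4.2), its group 0 part is finite only for $c_0\le0$. With $W=d_0+c_0T$, that part equals
$$\mathbb E\big[(e^W-1-W)1\{X=0\}\big]-c_0\sigma_{TX}\ge0 .$$
Hence $\hat c_0\to0$ and $\hat d_0\to0$.

*Step 2: the bulk.* Let $n$ be the size of group 0, and order its observations so that $V_{(1)}>V_{(2)}>\cdots$. Then $V_{(1)}=\log n+O_p(1)$. Since $\hat\pi_{(1)}\le n$, we have $\hat c_0M/V_{(1)}\le1+o_p(1)$.

By (4.2), there are $\kappa>1$ and $s_0$ such that
$$T_i/M\le(V_i/V_{(1)})^\kappa\qquad\text{whenever }V_i\ge s_0.\tag{A.13}$$
Choose $\eta\in(0,1)$ with $\eta^{\kappa-1}\le1/8$. Call the units with $V_i\le\eta V_{(1)}$ the *bulk*, and the rest of group 0 the *tail*. On the bulk, $\hat c_0T_i\le1+V_i/4$ w.p.a.1.

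The variable $e^{yV}\tau(V)^p$ is integrable for all $y<1$ and $p\ge0$. Truncating $V$ and applying the law of large numbers gives $\sum_{\rm bulk}w_iT_i\xrightarrow{p}\mathbb E[T1\{X=0\}]$. The balancing equation then gives
$$\sum_{\rm tail}w_iT_i\xrightarrow{p}\sigma_{TX}.\tag{A.14}$$
The same envelope and Step 1 show that, summing over the bulk and group 1,
$$\sum w_iT_i^2=O_p(1),\qquad\sum w_i^2(1+T_i^2)=O_p(N^{-1}).\tag{A.15}$$

Fix $y<1$. On the event $\hat c_0M/V_{(1)}\le y$, (A.13) gives $\hat c_0T_i\le1+yV_i$ throughout group 0, w.p.a.1. The tail sum in (A.14) is then $o_p(1)$, so this event has probability tending to zero. Therefore
$$\hat c_0M/V_{(1)}\xrightarrow{p}1.\tag{A.16}$$

*Step 3: the tail.* Represent the order statistics by $e^{-V_{(k)}}=\Gamma_k/\Gamma_{n+1}$, so that $V_{(1)}-V_{(k)}=\log(\Gamma_k/\Gamma_1)$. We have
$$w_{(k)}/w_{(1)}=\exp\{-\hat c_0M(1-T_{(k)}/M)\}.$$
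For fixed $k\ge2$, (4.2) and (A.16) show that this converges in probability to $(\Gamma_1/\Gamma_k)^{1/\theta}$, read as zero if $\theta=0$. If $\theta>0$, then also $T_{(k)}/M\to1$.

By concavity, $1-y^\kappa\ge\kappa_1(1-y)$ on $[\eta,1]$, where $\kappa_1=(1-\eta^\kappa)/(1-\eta)>1$. Fix $\kappa_2\in(1,\kappa_1)$. By (A.13) and (A.16), w.p.a.1,
$$w_{(k)}/w_{(1)}\le(\Gamma_1/\Gamma_k)^{\kappa_2}\qquad\text{throughout the tail.}$$
This bound is almost surely summable. Dominated convergence and the normalization (A.14) now give, for $j=0,1,2$,
$$\sum_{k\ge1}\Big|Mw_{(k)}(T_{(k)}/M)^j1\{k\in{\rm tail}\}-\sigma_{TX}P_k\Big|\xrightarrow{p}0.\tag{A.17}$$
Since $M^2/N\to0$ in probability, (A.15) and (A.17) prove the claims about the weights.

*Step 4: the slope.* Exact balance removes the term $\gamma X$, so
$$\hat\beta_2-\beta_2=\frac{\sum w_i(T_i-\bar T)\varepsilon_i}{\sum w_i(T_i-\bar T)^2}.$$
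By (A.15) and (A.17), the denominator is $M(\sigma_{TX}+o_p(1))$. The errors are independent of the $Z_i$. By (A.15), the units outside the tail contribute $O_p(N^{-1/2})$ to the numerator. By (A.17), the contribution of the tail converges in law to $\sigma_{TX}\sum_kP_k\varepsilon_k$. ∎

### A.8 Proof of Theorem 5.1

If $\phi$ has polynomial growth, then $G$ is finite and differentiable everywhere, by Assumption 2.1 and dominated convergence. Its gradient vanishes at $\lambda^*$, and $\pi^*$ has all moments. Thus statement 1 implies statement 2, which clearly implies statement 3.

Suppose that statement 1 fails. Choose increasing $s_j\ge2^j$ with $\phi(s_j)\ge s_j^{2j}$. Let $T$ take each of the values $\pm s_j^2$ with probability proportional to $s_j^{-2j}$. All its moments are finite. Let $X\in\{-1,1\}$, with
$$\mathbb P(X=1\mid T)=\tfrac12+\tfrac14\operatorname{sign}T .$$
Then Assumption 2.1 holds, and $\pi_0\in\{2/3,2\}$.

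For any $d$ and any $c\ne0$, we have $\phi(d+|c|s_j^2)\ge s_j^{2j}$ for all large $j$. So $\phi(d+cT)$ has infinite mean in both groups. A solution of (2.3) must therefore depend on $X$ alone. The equations for $1$ and $x$ then force it to equal one. But
$$\mathbb E[TX]=\tfrac12\mathbb E|T|\ne0=\mathbb ET\,\mathbb EX .$$
The design is unsolvable, so $r^*=0$ and statement 3 fails. ∎
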